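# Static Solutions under Independent Uncertainty Sets in Adjustable Robust Packing: A Characterization up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Goyal and Lu showed that the adaptivity gap of a two-stage robust packing problem with an uncertain constraint matrix is governed by a measure of non-convexity $\rho(\mathcal U)$. We ask how this guarantee behaves when several independent uncertainty sets share the same $m$ resources, as in a multi-stage problem with stagewise independent uncertainty. Suppose each set is a compact, convex, down-monotone set of nonnegative matrices with $\rho\le r$, and there are $n$ columns in total. For $r=1$, we show that a static solution is an $O(\log m\log n)$-approximation. For general $r$, it is an $O(\Phi(r,m)\log^3 m\log n)$-approximation, where
$$\Phi(r,m)=\inf_{\ell=0,1,2,\dots}\big(m\,r^{\ell(\ell+2)}\big)^{1/(2\ell+1)}.$$
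For every $r$, we construct instances with $n\le m^4$ whose gap is $\Omega(\Phi(r,m)/\log^4m)$. In particular, for any fixed $r>1$, the worst gap over instances with $n\le m^4$ is $\exp\sqrt{\ln r\,\ln m}$ up to polylogarithmic factors.

## 1 Introduction

Adjustable robust optimization, introduced by Ben-Tal et al. [4], allows decisions to depend on data that have already been observed. Optimal adjustable solutions are hard to compute, and a common substitute is a static solution, which fixes all decisions in advance. The ratio of the two optimal values is the *adaptivity gap*.

For packing constraints with uncertain coefficients, Bertsimas and Goyal [5] bound this gap by the symmetry of the uncertainty set, and Bertsimas et al. [7] bound it by comparison with constraint-wise sets. Bertsimas, Goyal and Lu [6] give a tight bound $\rho(\mathcal U)$, which measures the non-convexity of a transformation of the uncertainty set $\mathcal U$. They show that $\rho(\mathcal U)=1$ if the rows of the matrix vary independently, or if all rows have the same projection.

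Large uncertainty sets are often assembled from independent parts. Each period or customer class has its own set, and these sets interact only through common resources. The bound of [6] applies to their Cartesian product (see also Lu [12] for multi-stage problems), but it does not relate the product to its factors. This leads to our question:

*If static solutions are within a factor $r$ of optimal for each part separately, how good are they for the whole?*

The closest earlier result is due to Awasthi, Goyal and Lu [2]. They prove a gap of $O(\log n\log(m+n))$ for sets in which each defining constraint involves one column or one row. This covers products of single columns, for which $r=1$ holds trivially. For $K$ general factors, we know of no earlier bound in terms of $r$ other than the elementary $\min\{m,n,Kr\}$.

### 1.1 The models

An *uncertainty set* is a nonempty compact convex set $\mathcal U\subseteq\mathbb R_+^{m\times n}$. As in [6], we take it to be *down-monotone*: if $B\in\mathcal U$ and $0\le B'\le B$, then $B'\in\mathcal U$.

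Let $\mathcal U^t\subseteq\mathbb R_+^{m\times n_t}$, $t=1,\dots,K$, be uncertainty sets, which we call *blocks*. Their product consists of the matrices $[B^1,\dots,B^K]$ with $B^t\in\mathcal U^t$, and has $n=\sum_t n_t$ columns. Given a matrix $A$, objectives $c,d^1,\dots,d^K\ge0$ and capacities $h>0$, the multi-stage adjustable problem is
$$
\begin{aligned}
z_{\rm AR}=\sup_{x,\;y^t(\cdot)\ge0}\ \ \inf_{B^1,\dots,B^K}\quad & c^Tx+\sum_t (d^t)^Ty^t(B^1,\dots,B^t)\\
\text{s.t.}\quad & Ax+\sum_t B^ty^t(B^1,\dots,B^t)\le h\quad\text{for all }B^1\in\mathcal U^1,\dots,B^K\in\mathcal U^K .
\end{aligned}\tag{1.1}
$$
The static value $z_{\rm Rob}$ is obtained by requiring every $y^t$ to be constant. The case $K=1$ is the two-stage model of [6].

Following [6], define
$$T(\mathcal U,h)=\{B^T\mu\mid B\in\mathcal U,\ \mu\ge0,\ h^T\mu=1\},$$
$$\rho(\mathcal U)=\sup_{h>0}\ \min\{\kappa\ge1\mid \operatorname{conv}T(\mathcal U,h)\subseteq\kappa\,T(\mathcal U,h)\}.$$
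Their bound, whose proof we recall in Section 2, gives
$$z_{\rm Rob}\le z_{\rm AR}\le\rho(\mathcal U^1\times\dots\times\mathcal U^K)\,z_{\rm Rob}.\tag{1.2}$$

We also consider Minkowski sums $\mathcal U^1+\dots+\mathcal U^K$ of blocks of equal size. These model independent additive perturbations of one matrix. A product is a special case, since padding a block with zero columns does not change $\rho$.

Throughout, $m,n\ge2$, $\log$ is to base 2, and $O(\cdot)$ hides only absolute constants.

### 1.2 Our contributions

**Blocks with optimal static solutions.** If every block has $\rho=1$, then the product or sum has $\rho=O(\log m\log n)$ (Theorem 1). Thus the bound of [2] for products of single columns extends to products of arbitrary sets with a convex transformation. The results of [2] also allow row constraints that link the columns, which we do not consider.

**Approximation bound for general blocks.** Let
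$$\phi_\ell=\big(m\,r^{\ell(\ell+2)}\big)^{1/(2\ell+1)},\qquad \Phi(r,m)=\inf_{\ell=0,1,2,\dots}\phi_\ell .$$
If every block has $\rho\le r$, then the product or sum has $\rho=O(\Phi(r,m)\log^3m\log n)$ (Theorem 2). For $1\le r\le m$, Appendix A shows that
$$e^{\sqrt{\ln r\,\ln m}}\le\Phi(r,m)\le r\,e^{\sqrt{\ln r\,\ln m}}.\tag{1.3}$$

**Tightness.** For every $r$ and $m$, there is an instance of (1.1) with $n\le m^4$ whose blocks have $\rho\le r$ and whose gap is $\Omega(\Phi(r,m)/\log^4m)$ (Theorem 3). Hence $\Phi$ is the worst gap for instances of this size, up to polylogarithmic factors. Table 1 lists some of its values.

| Gap $r$ of each block | $\Phi(r,m)$ |
|---|---|
| $r=1$ | $1$ |
| fixed $r>1$ | $e^{\sqrt{\ln r\,\ln m}}$, within a factor $r$ |
| $m^{2/19}\le r\le m^{2/9}$ | $r^{8/5}m^{1/5}$ |
| $m^{2/9}\le r\le m^{2/3}$ | $r\,m^{1/3}$ |
| $r\ge m^{2/3}$ | $m$ |

*Table 1: The worst gap of (1.1) over instances with $n\le m^4$, up to polylogarithmic factors.*

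Exact and approximate optimality therefore behave very differently on instances of polynomial size. If static solutions are optimal for every block, the total loss is $O(\log^2m)$. If they are only within one percent of optimal for every block, the loss can exceed every power of $\log m$, although it remains $m^{o(1)}$.

**Outline.** Section 2 reduces the upper bounds to the construction of one random price vector that works for all blocks. Sections 3 and 4 construct it for $r=1$ and for general $r$. Section 5 proves the lower bound.

## 2 Static solutions and random prices

Write $B_i\in\mathbb R^n_+$ for row $i$ of $B$, and let $\mathcal U_i=\{B_i\mid B\in\mathcal U\}$. We denote the all-ones vector by $\mathbf 1$, the indicator vector of a set $R$ by $\mathbf 1_R$, and the entrywise product by $\circ$. All random variables below take finitely many values.

### 2.1 A price formulation of $\rho$

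For resource prices $\alpha,\beta\in\mathbb R_+^m$, define
$$S(\alpha)=\sum_{i=1}^m\alpha_i\,\mathcal U_i,\qquad J(\beta)=\{B^T\beta\mid B\in\mathcal U\}.$$
In $S$ the rows are chosen separately, and in $J$ they are chosen jointly. Both sets are compact, convex and down-monotone, and both are positively homogeneous in the prices. By convexity, if $u\ge0$ and $Y\in u\,\mathcal U_i$ are random, then $\mathbb EY\in(\mathbb Eu)\,\mathcal U_i$.

**Lemma 1.** *Let $\mathcal U$ be an uncertainty set.*

*(a) If $B\in\mathcal U$ and $0\le b_i\le\beta_iB_i$ for all $i$, then $\sum_ib_i\in J(\beta)$. In particular, $J(\beta)$ increases with $\beta$.*

*(b) If $\lambda_k>0$ and $\sum_k\lambda_k=1$, then $\sum_kJ(\beta^k)\subseteq J(\sum_k\beta^k/\lambda_k)$. In particular, the average of vectors $v^k\in J(\beta^k)$ lies in $J(\sum_k\beta^k)$. Also, $S(\alpha)\subseteq J(N\alpha)$ if $\alpha$ has at most $N$ nonzero entries.*

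*(c) For $r\ge1$, we have $\rho(\mathcal U)\le r$ if and only if, for all $h>0$, $\alpha\ge0$ and $d\in S(\alpha)$, there is $\beta\ge0$ with $d\in J(\beta)$ and $h^T\beta\le r\,h^T\alpha$.*

*Proof.* For (a), the matrix with rows $b_i/\beta_i$ (zero when $\beta_i=0$) is at most $B$, so it belongs to $\mathcal U$.

For (b), put $\beta=\sum_k\beta^k/\lambda_k$. By (a), $J(\beta^k)\subseteq\lambda_kJ(\beta)$, and $J(\beta)$ is convex. The last assertion follows because $\alpha_i\mathcal U_i=J(\alpha_i\mathbf 1_{\{i\}})$.

Part (c) follows from the identities
$$T(\mathcal U,h)=\bigcup_{h^T\beta\le1}J(\beta),\qquad \operatorname{conv}T(\mathcal U,h)=\bigcup_{h^T\alpha\le1}S(\alpha).$$
The first holds by (a). The second union contains $T(\mathcal U,h)$ and is the convex hull of the sets $\mathcal U_i/h_i\subseteq T(\mathcal U,h)$. ∎

We can now recall the argument of [6] for (1.2). Let $\mathcal U$ be the product and $d=(d^1,\dots,d^K)$. After scaling a feasible policy by $1-\varepsilon$, we may assume $\hat h=h-Ax>0$. Let $\lambda$ exceed the best static value of $d^Ty$ under capacities $\hat h$. Then $d\in\lambda\operatorname{conv}T(\mathcal U,\hat h)$. Otherwise, separation and down-monotonicity would give $y\ge0$ with $d^Ty>\lambda$ and $b^Ty\le1$ on $T(\mathcal U,\hat h)$, and such a $y$ is a feasible static solution. Hence $d=B^T\beta$ for some $B\in\mathcal U$ and $\beta\ge0$ with $\hat h^T\beta\le\rho(\mathcal U)\lambda$. In scenario $B$, the policy earns $c^Tx+\beta^TBy\le\rho(\mathcal U)(c^Tx+\lambda)$. Taking limits in $\lambda$ and $\varepsilon$ gives (1.2).

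The next lemma is the only way in which our upper bounds use the hypothesis $\rho\le r$. It is an instance of the convex decomposition argument of Carr and Vempala [9].

**Lemma 2.** *If $\rho(\mathcal U)\le r$ and $d\in S(\alpha)$, there is a random pair $(\beta,B)\in\mathbb R_+^m\times\mathcal U$ such that $B^T\beta=d$ always and $\mathbb E\beta=r\alpha$.*

*Proof.* The set $\mathcal A=\{\beta\ge0\mid d\in J(\beta)\}$ is nonempty, closed and closed upwards. We must show that $r\alpha\in\operatorname{conv}\mathcal A$.

The convex hull is closed. Indeed, take a convergent sequence of convex combinations of $m+1$ points of $\mathcal A$. Along a subsequence, the weights converge, and so do the points whose limiting weight is positive. The limit of the sequence dominates the resulting convex combination, so it lies in $\operatorname{conv}\mathcal A$.

If $r\alpha\notin\operatorname{conv}\mathcal A$, there is therefore an $h\ge0$ with $r\,h^T\alpha<\inf_{\beta\in\mathcal A}h^T\beta$. This inequality persists after adding a small positive multiple of $\mathbf 1$ to $h$, which contradicts Lemma 1(c). ∎

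### 2.2 Common prices for all blocks

Lemma 2 gives different prices for different blocks. We need prices whose distribution does not depend on the block, in the spirit of oblivious rounding [10].

**Definition 1.** A random vector $\xi\in\mathbb R_+^m$ *serves* $\mathcal U$ if, for all $\alpha\ge0$ and $d\in S(\alpha)$, it can be coupled with a random vector $v$ such that
$$v\in J(\alpha\circ\xi),\qquad \mathbb Ev\ge d/2,\qquad \mathbb Ev_j^2\le6d_j^2\quad\text{for all }j.$$

Replacing $v$ by $\mathbb E[v\mid\xi]$ preserves these conditions, so we may take $v$ to be a function of $\xi$.

**Lemma 3.** *Suppose $\xi$ serves each of $\mathcal U^1,\dots,\mathcal U^K\subseteq\mathbb R_+^{m\times n}$ and $\mathbb E\xi\le g\mathbf 1$, where $g\ge1$. Then $\rho(\mathcal U^1+\dots+\mathcal U^K)=O(g\log n)$.*

*Proof.* The sets $S(\alpha)$ and $J(\beta)$ of the sum are the sums of those of the blocks. Given $d\in S(\alpha)$, split it among the blocks and add the corresponding functions of $\xi$. By the triangle inequality in $L^2$, the result $v$ satisfies Definition 1 for the sum.

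Take $N=\lceil192\ln(4n)\rceil$ independent copies $(\xi^k,v^k)$, and let $\bar v$ be the average of the $v^k$. If $d_j>0$ and $\lambda=1/24$, then $\mathbb Ee^{-\lambda v_j/d_j}\le1-\lambda/2+3\lambda^2$. Hence
$$\Pr[\bar v_j<d_j/4]\le e^{N(-\lambda/4+3\lambda^2)}=e^{-N/192}\le\frac1{4n}.$$
Put $\beta=4\alpha\circ\sum_k\xi^k$. By Lemma 1(b), $4\bar v\in J(\beta)$, so $d\in J(\beta)$ with probability at least $3/4$. For any given $h>0$, Markov's inequality gives $h^T\beta\le8Ng\,h^T\alpha$ with probability at least $1/2$. Both events occur for some outcome, and Lemma 1(c) applies. ∎

## 3 Blocks with optimal static solutions

Optimality of static solutions is not inherited by products, as the standard set cover example shows (compare [2]).

**Example 1.** Let $m$ be even. For every set $I$ of $m/2$ rows, take the single-column block $\{b\ge0\mid \operatorname{supp}b\subseteq I,\ \mathbf 1^Tb\le1\}$. Its transformation is an interval, so it has $\rho=1$. For the product, $\mathbf 1\in S(\frac2m\mathbf 1)$. However, $\mathbf 1\in J(\beta)$ forces more than $m/2$ entries of $\beta$ to be at least 1. Thus the product has $\rho>m/4\ge\frac14\log n$.

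**Theorem 1.** *Let $\mathcal U\subseteq\mathbb R_+^{m\times n}$ be a product or Minkowski sum of uncertainty sets $\mathcal U^t$ with $\rho(\mathcal U^t)=1$. Then $\rho(\mathcal U)=O(\log m\log n)$. In particular, for such blocks, $z_{\rm AR}\le O(\log m\log n)\,z_{\rm Rob}$ in (1.1).*

Let $\tau$ be the least power of two with $\tau\ge8m^3$. Let $\zeta$ have independent entries in $\{1,2,4,\dots,\tau\}$, with $\Pr[\zeta_i\ge2^k]=2^{-k}$ for $2^k\le\tau$. Then $\mathbb E\zeta_i=1+\frac12\log\tau=O(\log m)$. Put $C_0=4e^{24}$. We first show that these prices cover almost all of $d$, apart from a remainder whose static prices are much smaller.

**Lemma 4.** *Suppose $\rho(\mathcal U)=1$ and $d\in S(\alpha)$. There are a vector $d'\in S(\alpha/8)$ and a random vector $v\in J(C_0\,\alpha\circ\zeta)$ such that*
$$\Big(1-\frac1{2m}\Big)d\le\mathbb Ev+d'\le d,\qquad \mathbb Ev_j^2\le2d_j^2\quad\text{for all }j.$$

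*Proof.* For $k=0,1,\dots$ we construct random pairs $(w_i^k,X_i^k)\in\mathbb R_+\times\mathbb R_+^n$, independent over $i$, with
$$X_i^k\in\alpha_iw_i^k\,\mathcal U_i,\qquad \mathbb Ew_i^k=1,\qquad \sum_i\mathbb EX_i^k=d,\qquad\sum_i\operatorname{Var}X_{ij}^k\le d_j^2.\tag{3.1}$$
For $k=0$, take $w^0=\mathbf 1$ and a deterministic representation of $d\in S(\alpha)$.

Given the pairs of step $k$, apply Lemma 2 to each outcome of $\sum_iX_i^k\in S(\alpha\circ w^k)$. Write the resulting pair as $(\alpha\circ u^k,B)$, with $u_i^k=w_i^k$ if $\alpha_i=0$, and put $Y_i^k=\alpha_iu_i^kB_i$. Then $\mathbb E[u^k\mid w^k]=w^k$ and $\sum_iY_i^k=\sum_iX_i^k$. Consequently,
$$\sum_i\mathbb E(Y_{ij}^k)^2\le\mathbb E\Big(\sum_iY_{ij}^k\Big)^2\le2d_j^2.\tag{3.2}$$
Independently for each $i$, let $(w_i^{k+1},X_i^{k+1})$ be the average of two independent copies of $(u_i^k,Y_i^k)$. Averaging halves the variances, so (3.1) holds again.

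We claim that in a typical step $u_i^k$ is not much larger than $w_i^k$. Let $\psi(w)=w\ln(1+\tau/w)\ge0$, with $\psi(0)=0$. Since
$$\psi\Big(\frac{a+b}2\Big)\le\frac{\psi(a)+\psi(b)}2+\frac{a+b}2\ln2,$$
we have $\mathbb E\psi(w_i^{k+1})\le\mathbb E\psi(u_i^k)+1$. Moreover, for $w>0$ and $u\ge0$,
$$u\ln(1+\tau/w)-\psi(u)\ \ge\ 24\,u\,1[2e^{24}w<u\le\tau]-w.\tag{3.3}$$
To check this, write the left side as $u\ln\big(\frac uw\cdot\frac{w+\tau}{u+\tau}\big)$. It is at least $u\ln(u/w)\ge-w$ when $u\le w$. It is nonnegative when $u>w$, and it is at least $24u$ on the indicated range.

Note that $u_i^k=0$ whenever $w_i^k=0$. Taking expectations in (3.3) therefore gives
$$24\,\mathbb E\big[u_i^k\,1[2e^{24}w_i^k<u_i^k\le\tau]\big]\le\mathbb E\psi(w_i^k)-\mathbb E\psi(w_i^{k+1})+2.$$
Choose $k$ uniformly from $\{0,\dots,\lceil\psi(1)\rceil-1\}$ and drop the superscript. The right side telescopes, so for every $i$,
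$$\mathbb E\big[u_i\,1[2e^{24}w_i<u_i\le\tau]\big]\le1/8.\tag{3.4}$$

Now split $\sum_iY_i$, whose mean is $d$, into three parts.

- Let $d'$ be the expected contribution of the rows with $2e^{24}w_i<u_i\le\tau$. By (3.4), $d'\in S(\alpha/8)$.
- The rows with $u_i>\tau$ contribute at most $(2d_j^2\cdot m/\tau)^{1/2}\le d_j/(2m)$ to coordinate $j$ in expectation. This follows from Cauchy–Schwarz, (3.2) and $\Pr[u_i>\tau]\le1/\tau$.
- Let $v$ be the sum of $Y_i$ over the remaining rows. These satisfy $u_i\le2e^{24}\min\{w_i,\tau\}$, and (3.2) gives $\mathbb Ev_j^2\le2d_j^2$.

Given $k$, the $w_i$ are independent with mean 1. By Markov's inequality, $\min\{w_i,\tau\}$ is stochastically dominated by $2\zeta_i$. We can therefore couple them so that $\min\{w_i,\tau\}\le2\zeta_i$ for all $i$. Lemma 1(a) then gives $v\in J(C_0\,\alpha\circ\zeta)$. ∎

*Proof of Theorem 1.* Consider any block and $d\in S(\alpha)$, and put $d^0=d$. For $k=0,\dots,m-1$, apply Lemma 4 to $d^k\in S(8^{-k}\alpha)$ to obtain $v^k$ and $d^{k+1}\le d^k$. By Lemma 1(b), $d^m\in J(m8^{-m}\alpha)$.

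Let $\bar v^k$ be the average of $2^k$ independent copies of $v^k$, and let $\zeta^k$ be the sum of the corresponding copies of $\zeta$. Take these independently for different $k$. Then $\bar v^k\in J(C_08^{-k}\alpha\circ\zeta^k)$. The vector $v=d^m+\sum_k\bar v^k$ satisfies $d/2\le\mathbb Ev\le d$ and $\operatorname{Var}v_j\le4d_j^2$.

Apply Lemma 1(b) with weight $2^{-k-1}$ for $\bar v^k$ and weight $2^{-m}$ for $d^m$. This gives $v\in J(\alpha\circ\xi)$, where
$$\xi=\mathbf 1+2C_0\sum_{k=0}^{m-1}4^{-k}\zeta^k.$$
The distribution of $\xi$ depends only on $m$, so it serves every block. Since $\mathbb E\xi_i\le1+4C_0\,\mathbb E\zeta_i=O(\log m)$, Lemma 3 and (1.2) complete the proof. ∎

## 4 Approximation bounds

**Theorem 2.** *Let $\mathcal U\subseteq\mathbb R_+^{m\times n}$ be a product or Minkowski sum of uncertainty sets $\mathcal U^t$ with $\rho(\mathcal U^t)\le r$. Then*
$$\rho(\mathcal U)=O\big(\Phi(r,m)\log^3m\,\log n\big).$$
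*For such blocks, the same bound holds for the adaptivity gap of (1.1).*

When $r>1$, every use of Lemma 2 multiplies the prices by $r$, so each use must make substantial progress. We measure progress by how evenly the uncovered part of $d$ is spread over the rows. Repeatedly sampling and passing to a remainder is reminiscent of the spreadness argument of Alweiss et al. [1].

Fix a block, prices $\alpha$ and a vector $d\in S(\alpha)$. For $a\ge1$ and $0<q\le1$, an *$(a,q)$-plan* is a family of vectors $b_1,\dots,b_m$ with
$$b_i\in a\alpha_i\,\mathcal U_i,\qquad b_i\le qd,\qquad\sum_ib_i\le d.$$
Let $\chi_p\in\mathbb R^m_+$ have independent entries that equal $1/p$ with probability $p$ and $0$ otherwise.

The next lemma improves the spread by a factor $s^2$, while the prices it uses grow only linearly in $s$. The square comes from decoupling by a random bipartition, a device used for instance in [8].

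**Lemma 5.** *Suppose $\rho(\mathcal U)\le r$ and $(b_i)$ is an $(a,q)$-plan. Let $s,M\ge1$ and $p=q/s$. There are an $(ra,q/s^2)$-plan $(b_i')$ and random vectors*
$$v\in J(2Msra\,\alpha\circ\chi_{p/2}),\qquad v'\in J(Msra\,\alpha\circ\chi_q)$$
*such that*
$$\sum_ib_i-\frac dM\ \le\ \mathbb Ev+\mathbb Ev'+\sum_ib_i'\ \le\ \sum_ib_i,\tag{4.1}$$
$$\mathbb Ev_j^2+\mathbb E(v_j')^2\le5d_j\,(\mathbb Ev_j+\mathbb Ev_j')\quad\text{for all }j.\tag{4.2}$$

*Proof.* Let $D$ contain each row independently with probability $p$, and put $\sigma=\sum_{k\in D}b_k$. Given $D$, apply Lemma 2 to $\sigma\in S(a\alpha\circ\mathbf 1_D)$. Write the resulting prices as $\beta_i=ra\alpha_iu_i$, with $u_i=0$ if $\alpha_i=0$, and put $Y_i=\beta_iB_i$. Then
$$\sum_iY_i=\sigma,\qquad\mathbb E[u_i\mid D]\le1[i\in D].\tag{4.3}$$
Define vectors $Z^{ik}$ by
$$Z^{ik}_j=1[k\in D]\,Y_{ij}\,b_{kj}/\sigma_j,$$
with $0/0=0$. Thus $Z^{ik}$ is the part of $b_k$ that row $i$ takes over. We have $\sum_kZ^{ik}=Y_i$ and $\sum_iZ^{ik}=1[k\in D]\,b_k$, and $Z^{ik}=0$ unless $i,k\in D$. In particular,
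$$\sum_kb_k=\frac1p\,\mathbb E\sum_{i,k}Z^{ik}.\tag{4.4}$$
We divide the terms of (4.4) into four classes.

*Class 1: $i\ne k$ and $u_i>Ms$.* These terms form the new plan
$$b_i'=\frac1p\,\mathbb E\Big[1[u_i>Ms]\sum_{k\ne i}Z^{ik}\Big].$$
Since $b_i'\le\mathbb EY_i/p$ and $\mathbb Eu_i\le p$, we have $b_i'\in ra\alpha_i\,\mathcal U_i$. By (4.4), $\sum_ib_i'\le d$. Markov's inequality conditional on $D$, together with (4.3), gives
$$b_i'\le\frac1{ps}\,\mathbb E\Big[1[i\in D]\sum_{k\in D\setminus\{i\}}b_k\Big]\le\frac ps\,d=\frac q{s^2}\,d.$$

*Class 2: $i\ne k$ and $u_i\le Ms$.* Form $R\subseteq D$ by keeping each element with probability $1/2$, using fresh independent coins. Define
$$v=\frac4p\,\mathbb E\Big[\sum_{i\in R}1[u_i\le Ms]\sum_{k\in D\setminus R}Z^{ik}\ \Big|\ R\Big].$$
Each ordered pair of distinct elements of $D$ appears with probability $1/4$, so $\mathbb Ev$ is the contribution of this class to (4.4). By Lemma 1(a) and convexity, $v\in J(\frac4pMsra\,\alpha\circ\mathbf 1_R)$. This is the required membership, since $\frac2p\mathbf 1_R$ is distributed as $\chi_{p/2}$.

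Given $R$, a row outside $R$ lies in $D$ with probability $\frac{p/2}{1-p/2}\le p$. Hence $v\le4d$, and
$$\mathbb Ev_j^2\le4d_j\,\mathbb Ev_j.\tag{4.5}$$

*Class 3: $i=k$ and $u_i\le M$.* Put $\Delta=\sum_i1[u_i\le M]Z^{ii}\le\sigma$. Using fresh independent coins, enlarge $D$ to a set $R'$ that contains each row independently with probability $q$. A row outside $D$ is added with probability at most $q$. Define $v'=\frac1p\mathbb E[\Delta\mid R']$. Its mean is the contribution of this class. Also,
$$v'\in J\Big(\frac{Mra}p\,\alpha\circ\mathbf 1_{R'}\Big)=J\Big(Msra\,\alpha\circ\frac{\mathbf 1_{R'}}q\Big),$$
as required.

Let $W=\frac1q\sum_{k\in R'}b_k$. Then $v'\le\frac1p\mathbb E[\sigma\mid R']=W$ and $\mathbb E[W\mid D,\beta,B]\le d+\sigma/q$. Therefore
$$\mathbb E(v_j')^2\le\mathbb E[v_j'W_j]=\frac1p\,\mathbb E[\Delta_jW_j]\le d_j\,\mathbb Ev_j'+\frac1{pq}\,\mathbb E[\Delta_j\sigma_j].$$
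The definition of $Z^{ii}$ and the bound $b_i\le qd$ give $\Delta_j\sigma_j\le qd_j\sum_i1[u_i\le M]Y_{ij}$. All terms $Z^{ik}$ of this last sum belong to Class 2 or Class 3. Thus
$$\mathbb E(v_j')^2\le d_j\,\mathbb Ev_j'+d_j(\mathbb Ev_j+\mathbb Ev_j').\tag{4.6}$$

*Class 4: $i=k$ and $u_i>M$.* We discard these terms. Their contribution is at most $\frac1p\sum_i\Pr[u_i>M]\,b_i\le d/M$.

Now (4.1) follows from (4.4), and (4.2) follows from (4.5) and (4.6). ∎

*Proof of Theorem 2.* Let $L$ minimize $\phi_\ell$ over $0\le\ell\le\lceil\log m\rceil$, and put $G=\phi_L$. The exponent $\ell(\ell+2)/(2\ell+1)$ increases with $\ell$, and $m^{1/(2\lceil\log m\rceil+1)}\le\sqrt2$. Hence $G\le\sqrt2\,\Phi(r,m)$.

If $L\ge1$, then $G^{2L+1}=mr^{L(L+2)}$ and $G^{2L-1}\le mr^{L^2-1}$, so $G^2\ge r^{2L+1}$. In all cases, therefore, $G\ge r^L$.

Consider any block and $d\in S(\alpha)$. A representation of $d$ is a $(1,1)$-plan. For $\ell=1,\dots,L$, apply Lemma 5 to the current plan with
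$$a=r^{\ell-1},\qquad s=G/r^\ell,\qquad M=2L.$$
In every step $sra=G$. We obtain $2L$ random vectors and a final $(r^L,q)$-plan $(b_i)$, where
$$q=r^{L(L+1)}G^{-2L},\qquad\text{so that}\qquad r^Lqm=G.$$

To cover the final plan, put $v^*=\sum_i(\chi_q)_i\,b_i$, and let $N$ be the number of nonzero entries of $\chi_q$. Lemma 1(b) gives $v^*\in J(r^LN\,\alpha\circ\chi_q)$. Moreover,
$$\mathbb E[r^LN(\chi_q)_i]\le r^L(1+qm)\le2G,\qquad \operatorname{Var}v_j^*\le\frac1q\sum_ib_{ij}^2\le d_j\,\mathbb Ev_j^*.$$

Realize these $2L+1$ random vectors independently of each other, each together with its own prices, and let $v$ be their sum. By (4.1), $d/2\le\mathbb Ev\le d$. By (4.2) and the last display, $\operatorname{Var}v_j\le5d_j^2$, so $\mathbb Ev_j^2\le6d_j^2$.

Lemma 1(b) with equal weights gives $v\in J(\alpha\circ\xi)$, where $\xi$ is $2L+1$ times the sum of the individual price multipliers. The distribution of $\xi$ depends only on $r$ and $m$, so $\xi$ serves every block. Finally,
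$$\mathbb E\xi_i\le(2L+1)(6L^2+2)\,G=O(\Phi(r,m)\log^3m).$$
Lemma 3 and (1.2) complete the proof. ∎

## 5 Tightness of the bound

**Theorem 3.** *For every $m\ge2$ and $r\ge1$, there is a family of at most $m$ polyhedral uncertainty sets, each with $m$ rows, at most $m$ columns and $\rho\le r$, with the following properties.*

1. *The product of the family has $\rho\ge\Phi(r,m)/(128\log^4m)$.*
2. *There is an instance of (1.1) with at most $m^3$ stages, each using a set from the family, in which $0<z_{\rm Rob}<\infty$ and*
$$z_{\rm AR}\ge\frac{\Phi(r,m)}{384\log^4m}\,z_{\rm Rob}.$$

We construct one block with $\rho\le r$ and then relabel its rows. Until the last paragraph of the proof, assume that $m=2^\Lambda$ is a power of two, and put $G=\Phi(r,m)$.

### 5.1 A hierarchical uncertainty set

Let $L$ be the number of integers $\ell\ge1$ with $r^\ell\le G/2$. This is finite, since $G=1$ when $r=1$. For $1\le\ell\le L$, let $s_\ell\ge2$ be the largest power of two not exceeding $G/r^\ell$. Put $s_{L+1}=1$ and $N_\ell=\prod_{k=1}^{\ell}s_k^2$. Since $G\le\phi_\ell$, we have
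$$s_\ell r^\ell\ge G/2\quad(1\le\ell\le L+1),\qquad N_\ell\le\frac{G^{2\ell}}{r^{\ell(\ell+1)}}\le\frac{mr^\ell}G\le m\quad(0\le\ell\le L).\tag{5.1}$$
In particular, $N_L$ divides $m$. Also $4^L\le m$, so $L+1\le\Lambda$.

Index both the rows and the columns by
$$V=\mathbb F_{s_1}^2\times\dots\times\mathbb F_{s_L}^2\times\{1,\dots,m/N_L\},$$
where $\mathbb F_s$ is the field with $s$ elements. We use the following terms.

- An *$\ell$-cell* is obtained by fixing all but the first $\ell$ coordinates. It has $N_\ell$ elements. For $\ell\ge1$, it splits into $(\ell-1)$-cells, its *children*, which are labelled by the points of $\mathbb F_{s_\ell}^2$.
- For $i,j$ in a common $L$-cell, $\delta(i,j)$ is the least $\ell$ such that they lie in a common $\ell$-cell.
- A nonnegative matrix $B$ is *$\ell$-local* if $B_{ij}=0$ unless $i,j$ lie in a common $\ell$-cell.
- A *line* in $\mathbb F_s^2$ is a set $\{(x,ax+b)\mid x\in\mathbb F_s\}$. An *$\ell$-slab* is the set of indices whose $\ell$-th coordinate lies on a given line. There are $s_\ell^2$ such slabs, each of size $m/s_\ell$.

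Define three kinds of polytopes.

- $\mathcal W$ consists of the $L$-local matrices with $\sum_jr^{\delta(i,j)}B_{ij}\le1$ for every row $i$.
- $\mathcal P_\ell$, for $0\le\ell\le L$, consists of the $\ell$-local matrices whose entries sum to at most $2m/(GN_\ell)$.
- $\mathcal Q_\ell$, for $1\le\ell\le L$, is the convex hull of the $\ell$-local matrices whose row sums are at most $\Lambda r^{-\ell}$ and whose nonzero rows lie in a single $\ell$-slab.

Our block is
$$\mathcal U=\mathcal W\cap\Big(\sum_{\ell=0}^L\mathcal P_\ell+\sum_{\ell=1}^L\mathcal Q_\ell\Big).\tag{5.2}$$
It is a down-monotone polytope whose matrices have entries at most 1. Since $G\le m$, it contains every matrix with a single 1 on the diagonal and zeros elsewhere.

**Lemma 6.** *The set (5.2) satisfies $\rho(\mathcal U)\le r$.*

*Proof.* We verify Lemma 1(c). Fix $h>0$ and $d\in S(\alpha)$. Let $y_j$ be the minimum of $h_ir^{\delta(i,j)}$ over the $L$-cell of $j$. The definition of $\mathcal W$ gives $y^Tb\le h_i$ for $b\in\mathcal U_i$, so $y^Td\le h^T\alpha$.

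In each cell choose a *leader*, which is a row minimizing $h_i$. Call every $L$-cell *cheap*. For each $\ell$-cell with $\ell\ge1$, call *cheap* the $s_\ell$ children whose leaders have the smallest values of $h$, breaking ties arbitrarily.

A uniformly random line in $\mathbb F_s^2$ contains a given point with probability $1/s$, and two given points with probability at most $1/s^2$. It therefore meets a given set of $s$ points with probability at least $1-\binom s2/s^2>1/2$. By a union bound, for each $\ell\ge1$ there are $\Lambda$ lines such that every $\ell$-cell has a cheap child labelled by a point on one of them. Choose such a child, and call its leader the *deputy* of the $\ell$-cell. The deputies of all $\ell$-cells then lie in a union of $\Lambda$ slabs of level $\ell$.

For a column $j$, take a row $i$ attaining $y_j$. Let $\ell(j)=\delta(i,j)$, and let $Q_j$ be the $\ell(j)$-cell of $j$. If $Q_j$ is cheap, let $f(j)$ be its leader. Otherwise, let $f(j)$ be the deputy of its parent. In both cases,
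$$r^{\ell(j)}h_{f(j)}\le y_j,\qquad\delta(f(j),j)\le\ell(j)+1.$$
Put
$$\beta_i=\sum_{j:\,f(j)=i}r^{\ell(j)+1}d_j .$$
Let $B_{f(j),j}=d_j/\beta_{f(j)}$ when $d_j>0$, and let all other entries of $B$ be zero. Then $B^T\beta=d$ and $h^T\beta\le r\,y^Td\le r\,h^T\alpha$.

It remains to check that $B\in\mathcal U$. Every row satisfies $\sum_jr^{\ell(j)+1}B_{ij}\le1$, so $B\in\mathcal W$. Split $B$ by columns, according to $\ell(j)$ and to whether $Q_j$ is cheap.

The cheap columns with $\ell(j)=\ell$ form an $\ell$-local matrix. It has row sums at most $r^{-\ell-1}$ and at most $m/(N_\ell s_{\ell+1})$ nonzero rows. By (5.1), it belongs to $\mathcal P_\ell$.

The other columns with $\ell(j)=\ell-1$ form an $\ell$-local matrix. It has row sums at most $r^{-\ell}$, and its nonzero rows lie in $\Lambda$ slabs of level $\ell$. Splitting it by slab shows that it belongs to $\mathcal Q_\ell$. ∎

### 5.2 Relabelling the resources

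The prices in Lemma 6 are aligned with a few slabs. We next show that no price vector can be aligned with many randomly relabelled copies of the block. Put
$$\gamma=G/(64\Lambda^4).$$

**Lemma 7.** *There are sets $\mathcal U^1,\dots,\mathcal U^m$, each obtained from (5.2) by permuting the rows, such that for every $\beta\in\mathbb R_+^m$ some $t$ satisfies*
$$\min_j\,(B^T\beta)_j\le\frac{\mathbf 1^T\beta}{\gamma m}\qquad\text{for all }B\in\mathcal U^t.$$

*Proof.* Let $\tau_\ell=4\Lambda N_\ell$. Call an integer vector $\beta\ge0$ with $\mathbf 1^T\beta\le2m$ *balanced* if, for every $1\le\ell\le L$ and every $\ell$-slab $F$,
$$\sum_{i\in F}\min\{\beta_i,\tau_\ell\}\le\frac{4m}{s_\ell}+(\Lambda+3)\tau_\ell.\tag{5.3}$$

We first show that a balanced $\beta$ satisfies $\min_j(B^T\beta)_j\le1/\gamma$ for all $B\in\mathcal U$. For each $0\le\ell\le L$, delete the columns of every $\ell$-cell that contains a row with $\beta_i>\tau_\ell$. Each level deletes at most $2mN_\ell/\tau_\ell=m/(2\Lambda)$ columns, so the set $I$ of remaining columns has size at least $m/2$.

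In an $\ell$-local matrix, only rows with $\beta_i\le\tau_\ell$ can have nonzero entries in the columns of $I$. Using (5.1), (5.3) and $\Lambda+3\le4\Lambda$, we obtain
$$\beta^TB\mathbf 1_I\le\tau_\ell\,\frac{2m}{GN_\ell}=\frac{8\Lambda m}G\qquad(B\in\mathcal P_\ell),$$
$$\beta^TB\mathbf 1_I\le\Lambda r^{-\ell}\Big(\frac{4m}{s_\ell}+16\Lambda^2N_\ell\Big)\le\frac{24\Lambda^3m}G\qquad(B\in\mathcal Q_\ell).$$
Summing over the levels gives $\beta^TB\mathbf 1_I\le32\Lambda^4m/G$ for $B\in\mathcal U$. Hence some $j\in I$ has $(B^T\beta)_j\le1/\gamma$.

Next, fix an integer vector $\beta\ge0$ with $\mathbf 1^T\beta\le2m$, and permute its entries uniformly at random. Let $X$ be the left side of (5.3) divided by $\tau_\ell$. It is a sum of numbers in $[0,1]$ sampled without replacement, and its mean is at most $\mu=2m/(s_\ell\tau_\ell)$. By Hoeffding [11, Theorem 4], sampling with replacement can only increase the expectation of a continuous convex function of the sum. Since $2^x\le1+x$ on $[0,1]$, it follows that $\mathbb E2^X\le e^\mu\le4^\mu$. Thus
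$$\Pr[X>2\mu+\Lambda+3]\le\frac1{8m}.$$
There are $\sum_{\ell=1}^L s_\ell^2\le m$ slabs, so the permuted vector is unbalanced with probability at most $1/8$.

The number of such integer vectors is $\binom{3m}m<8^m$. Consequently, there are $m$ permutations such that each of these vectors is balanced under at least one of them. Use these permutations to relabel the rows. For an arbitrary $\beta\ne0$, scale it so that $\mathbf 1^T\beta=m$, and apply the above to $\lceil\beta\rceil\ge\beta$. ∎

*Proof of Theorem 3.* The sets of Lemma 7 have $\rho\le r$ by Lemma 6. For their product, the relabelled diagonal entries show that $\mathbf 1\in S(\mathbf 1)$. If $\mathbf 1\in J(\beta)$, then Lemma 7 gives $\mathbf 1^T\beta\ge\gamma m$. By Lemma 1(c), the product has $\rho\ge\gamma$.

For the multi-stage instance, take $m^2$ rounds, each consisting of the stages $\mathcal U^1,\dots,\mathcal U^m$. Let $A=0$, $c=0$, $h=\mathbf 1$, and let all stage objectives be $\mathbf 1$. For each stage $t$, the diagonal of (5.2) gives a bijection $\pi_t$ from rows to columns. Every static solution satisfies $\sum_ty^t_{\pi_t(i)}\le1$ for each row $i$. Summing over $i$ gives $z_{\rm Rob}\le m$, and clearly $z_{\rm Rob}\ge1$.

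The adjustable policy uses exponential prices, as in online routing [3]. At the start of a round, let $u$ be the resource consumption so far, and put $\beta_i=2^{u_i}$. Choose $t$ by Lemma 7. When stage $t$ of the round reveals $B$, take one unit of a column minimizing $(B^T\beta)_j$. Take nothing in the other stages of the round. This policy uses only data that have already been revealed.

Since $2^{B_{ij}}\le1+B_{ij}$, each round multiplies $\sum_i2^{u_i}$ by at most $1+1/(\gamma m)$. As $\gamma\ln m\le m$, after the last round we have
$$\sum_i2^{u_i}\le m\,e^{m/\gamma}\le e^{2m/\gamma}.$$
Hence $u_i\le3m/\gamma$ in every scenario. Scaling all decisions by $\gamma/(3m)$ gives a feasible policy of value $\gamma m/3$. Thus $z_{\rm AR}\ge(\gamma/3)\,z_{\rm Rob}$.

For general $m$, use the largest power of two $m'\le m$ and append zero rows. By Lemma 1(c), zero rows do not change $\rho$. Since $\Phi(r,m')\ge\Phi(r,m)/2$, the stated constants follow. ∎

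## 6 Conclusion

We have studied how the measure of non-convexity of [6] behaves under products and Minkowski sums. On instances of polynomial size, blocks with gap at most $r$ give a worst-case gap of $\Phi(r,m)$, up to polylogarithmic factors. This holds both when all blocks are revealed at once and when they are revealed one stage at a time. When every block has a convex transformation, the gap is $O(\log m\log n)$, with no further assumption on the structure of the blocks.

We have not determined the exact logarithmic factors in Theorems 2 and 3. Our lower bound also uses different row labellings in different stages. It would be interesting to know whether the gap is smaller when every stage has the same uncertainty set and only the objective changes.

## A Estimates for $\Phi$

Clearly $\Phi(1,m)=1$. Suppose $1<r\le m$, and write $u=2\ell+1$. Then
$$\ln\phi_\ell=\frac{\ln m}u+\Big(\frac u4+\frac12-\frac3{4u}\Big)\ln r.$$
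For $u\ge3$, this is at least $\frac{\ln m}u+\frac u4\ln r\ge\sqrt{\ln r\,\ln m}$. For $u=1$, it equals $\ln m\ge\sqrt{\ln r\,\ln m}$.

Conversely, let $u^*=2\sqrt{\ln m/\ln r}$ and choose an odd integer $u\in[u^*,u^*+2)$. Then $\ln\phi_\ell\le\sqrt{\ln r\,\ln m}+\ln r$. This proves (1.3).

Finally, $\phi_{\ell+1}^{2\ell+3}=\phi_\ell^{2\ell+1}r^{2\ell+3}$. Hence $\phi_{\ell+1}\le\phi_\ell$ if and only if $m\ge r^{\ell^2+2\ell+3/2}$. The cases $\ell=0,1,2$ give the thresholds $m^{2/3}$, $m^{2/9}$ and $m^{2/19}$ in Table 1.
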